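# Spectra of Empirical Auto-Covariance Matrices on Groups: The Limits of Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kühn and Sollich found that the spectrum of a large sample auto-covariance matrix is a superposition of rescaled copies of the spectrum for white noise. We determine on which groups this scaling relation survives. We consider stationary fields that are finite-variance functions of i.i.d. noise on an infinite, finitely generated amenable group. The $N$ lags and $M$ sampling positions form Følner sets, and $N/M\to\alpha\in(0,\infty)$. The true spectrum then determines the sample spectrum in exactly two cases. On abelian groups it does so through the scaling relation, which we prove without any summability assumption. On groups whose non-trivial conjugacy classes are all infinite it does so through the Marčenko–Pastur equation. On every other group we construct Gaussian counterexamples. For groups with no abelian subgroup of finite index we compute the limiting spectrum exactly. For the remaining groups, time series included, a lower bound on the third moment shows that the same formula holds for all fields only if the mean overlap of the sampling windows vanishes.

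---

This letter is about the way finite sampling distorts the spectrum of an auto-covariance matrix. A theory of this distortion is most useful when it is a *transfer law*, which predicts the sample spectrum from the true spectrum alone. For independent samples the Marčenko–Pastur equation is such a law [1,2]. For overlapping windows cut from one time series, Kühn and Sollich [3] found another: each true eigenvalue is multiplied by an independent random factor, distributed according to the white-noise spectrum. Their matrix makes sense for stationary data on any group, such as a lattice, a crystallographic group, or the symmetry group of a multichannel series. We ask how far their law extends, and whether further laws appear where it stops.

For time series, the existence of the white-noise limit follows from the moment method [4,5]. Bose and Sen [6] proved the moment version of scaling for symmetric Toeplitz matrices filled with a linear process. Basak, Bose and Sen [7] established a limit for the usual Toeplitz estimator of a linear process, without a scaling relation. The derivation in [3] assumes an absolutely summable auto-covariance and uses an annealed average and Szegő approximations. A proof is announced there, but we know of no published one. Marčenko–Pastur behaviour is known to return when the number of independent channels diverges [8].

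On other groups, the closest results are those of Meckes [9] and Adamczak [10]. They treat convolution by i.i.d. noise on a large finite group, and Adamczak obtains the quarter-circle law when irreducible representations of large dimension dominate. There the window is the whole group, so the Fourier transform block-diagonalizes the matrix. This is no longer true for a window in an infinite group, and the question of a transfer law arises only for correlated data. We settle that question here.

Throughout, $G$ is an infinite, finitely generated group with identity $e$. A *field* is a real process $x_g=F\big((\xi_{gh})_{h\in G}\big)$ of zero mean and finite variance, where the $\xi_g$ are i.i.d. and $F$ is measurable. Its auto-covariance is $c(h)=\langle x_gx_{gh}\rangle=c(h^{-1})$. We take sequences of finite sets $A,B\subset G$, of sizes $N,M\to\infty$ with $N/M\to\alpha\in(0,\infty)$, that satisfy the Følner condition
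$$|Ah\,\triangle\,A|=o(N),\qquad |Bh\,\triangle\,B|=o(M)\qquad\text{for each }h\in G. \tag{1}$$
Such sets exist precisely when $G$ is amenable. The sample auto-covariance matrix is
$$C_{k\ell}=\frac1M\sum_{m\in B}x_{mk}\,x_{m\ell},\qquad k,\ell\in A. \tag{2}$$
Thus $C=X^TX/M$, where $X=(x_{mk})_{m\in B,k\in A}$. For intervals in $\mathbb Z$ this is the matrix of [3]. We write $\rho_N$ for the eigenvalue distribution of $C$, and $\rho_N^{(0)}$ for its mean when $x$ is standard Gaussian white noise. The distance $\operatorname{dist}$ between two spectra is the bounded Lipschitz distance between their images under $\lambda\mapsto\sqrt\lambda$. The symbol $\simeq$ means that this distance tends to zero in probability.

The true spectrum is described by the group von Neumann algebra $\mathcal N$. It consists of the functions $a\in\ell^2(G)$ for which the matrix $T(a)_{k\ell}=a(k^{-1}\ell)$ has finite operator norm $\|a\|$. The product is convolution, the unit is $1=\delta_e$, and the trace is $\tau(a)=a(e)$. The centre consists of the class functions. The orthogonal projection $a\mapsto a^\natural$ onto it averages $a$ over each finite conjugacy class and sets it to zero on the infinite ones. We identify the centre with $L^\infty(\Theta,d\theta)$, where $d\theta$ is the probability measure representing $\tau$. We shall see that $c$ is a positive element of $L^1(\mathcal N,\tau)$. It therefore defines probability measures $\nu_\theta$ and $\nu$ on $[0,\infty)$ by
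$$f(c)^\natural(\theta)=\int f\,d\nu_\theta\quad(f\text{ bounded}),\qquad \nu=\int\nu_\theta\,d\theta . \tag{3}$$
The measure $\nu$ is the *true spectrum*, the limiting eigenvalue distribution of $\langle C\rangle$. If $G$ is abelian, $\Theta$ is the space of frequencies and $\nu_\theta$ is the point mass at $\hat c(\theta)$. If every conjugacy class other than $\{e\}$ is infinite, $G$ is called *ICC* and $\Theta$ is a point. The lamplighter group is an amenable example.

Let $\nu\circledast\mu$ be the law of a product of independent variables with laws $\nu$ and $\mu$. Let $\Phi_\alpha(\nu)$ be the limiting sample spectrum of $M$ independent Gaussian vectors with true spectrum $\nu$. This limit is attained whenever the true spectra converge weakly to $\nu$ [2], so $\Phi_\alpha$ is weakly continuous. For compactly supported $\nu$, the Marčenko–Pastur equation gives its moments through the formal power series identities
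$$\sum_{p\ge0}t^p\!\int\lambda^p\,d\Phi_\alpha(\nu)=\int\frac{d\nu(s)}{1-tsb},\qquad \frac1b=1-\alpha t\int\frac{s\,d\nu(s)}{1-tsb}. \tag{4}$$

We say that a transfer law exists if any two fields with the same $\nu$ satisfy $\operatorname{dist}(\langle\rho_N\rangle,\langle\rho_N'\rangle)\to0$. Under the assumptions above we prove two theorems.

**Theorem 1.** *A transfer law exists if and only if $G$ is abelian or ICC. More precisely:*

*(a) If $G$ is abelian, every field obeys the scaling relation*
$$\rho_N\simeq\nu\circledast\rho_N^{(0)}. \tag{5}$$

*(b) If $G$ is ICC, every field obeys $\rho_N\simeq\Phi_\alpha(\nu)$. Here $B$ need not satisfy (1).*

*(c) In all other cases there are two Gaussian fields with the same $\nu$, supported on $\{0,1\}$, for which $\limsup\operatorname{dist}(\langle\rho_N\rangle,\langle\rho_N'\rangle)>0$.*

*In particular, (5) holds for all fields if and only if $G$ is abelian.*

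The second theorem says what replaces (5). It involves the mean overlap of two windows,
$$\kappa=\frac1{M^2N}\sum_{m,m'\in B}|mA\cap m'A|=\frac1{M^2N}\sum_z r(z)^2\ \ge\ \frac N{|BA|}. \tag{6}$$
Here $r(z)$ counts the pairs $(m,k)\in B\times A$ with $mk=z$, and $|BA|$ is the number of observations used. The inequality is Cauchy–Schwarz.

**Theorem 2.** *The formula*
$$\rho_N\simeq\int\Phi_\alpha(\nu_\theta)\,d\theta \tag{7}$$
*holds for all fields if and only if $G$ has no abelian subgroup of finite index or $\kappa\to0$. If $G$ has an abelian subgroup of finite index $d$, then*
$$\int\lambda^3\,d\rho_N^{(0)}\ \ge\ 1+3\alpha+\alpha^2+\frac{\kappa^2}{d^4}-o(1), \tag{8}$$
*where $1+3\alpha+\alpha^2$ is the Marčenko–Pastur value.*

We first expand the moments in pairings and prove (5). We then sum the non-crossing pairings and decide when the crossing ones vanish, which gives Theorem 2. The counterexamples come last.

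To begin, we reduce (5) and (7) to *local* fields, for which $F$ is bounded and depends on finitely many coordinates. Approximations of this kind are used in [11]. Put $\sigma(y)=\langle y_e^2\rangle^{1/2}$. By conditioning, truncating and centring, any field $x$ is approximated by local fields $x^{(j)}$, driven by the same noise, with $\sigma(x-x^{(j)})\to0$. The Hoffman–Wielandt inequality for singular values gives $\langle\operatorname{dist}(\rho_N,\rho_N^{(j)})\rangle\le\sigma(x-x^{(j)})$ for every $N$.

It remains to pass to the limit on the right-hand sides. The auto-covariance $c_y$ of a local field $y$ is finitely supported and positive in $\mathcal N$. For finitely supported $a$ we thus have
$$\Big\langle\Big|\sum_ha(h)y_h\Big|^2\Big\rangle=\tau(a^*a\,c_y)\le\|a\|^2\sigma(y)^2 .$$
For two local fields driven by the same noise,
$$\tau\big(a(c_y-c_{y'})\big)=\Big\langle(y_e-y'_e)\sum_ha(h)y_h\Big\rangle+\Big\langle y'_e\sum_ha(h)(y_h-y'_h)\Big\rangle .$$
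Apply Cauchy–Schwarz and take the supremum over polynomials $a$ in $c_y-c_{y'}$ with $\|a\|\le1$. This yields
$$\tau|c_y-c_{y'}|\le\sigma(y-y')\,\big(\sigma(y)+\sigma(y')\big). \tag{9}$$
The auto-covariances $c^{(j)}$ therefore converge in $L^1(\mathcal N,\tau)$, to a positive element with coefficients $c(h)$. By the resolvent identity, $((c^{(j)}-z)^{-1})^\natural\to((c-z)^{-1})^\natural$ in $L^1(d\theta)$ for non-real $z$. Along a subsequence, $\nu^{(j)}_\theta\to\nu_\theta$ weakly for almost every $\theta$. Hence the right side of (7) converges. That of (5) converges uniformly in $N$, because $\rho_N^{(0)}$ has mean one. This completes the reduction.

For a local field we use the counting method of [4]. Write $\operatorname{Tr}C^p$ as a sum over cycles with vertices $k_1,m_1,\dots,k_p,m_p$, where $k_j\in A$, $m_j\in B$ and $k_{p+1}=k_1$. The $2p$ edges carry the labels
$$z_{2j-1}=m_jk_j,\qquad z_{2j}=m_jk_{j+1},$$
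and a cycle contributes $M^{-p}\prod_ix_{z_i}$. The label and one endpoint of an edge determine its other endpoint.

Expand the expectation in cumulants, indexed by partitions of the edges. The cumulants are bounded and vanish for singletons. They also vanish unless all ratios $z_i^{-1}z_j$ within a block lie in a fixed finite set. Now walk round the cycle from any vertex. There are $O(N)$ choices for that vertex, $O(N)$ at each edge that opens a new block, and $O(1)$ at every other edge. A partition with $n$ blocks thus has $O(N^{n+1})$ non-zero terms. Only pairings $\pi$ survive:
$$\Big\langle\frac1N\operatorname{Tr}C^p\Big\rangle=\sum_\pi w_\pi(c)+O(N^{-1}),\qquad w_\pi(c)=\sum_{\mathbf h}\frac{S_\pi(\mathbf h)}{NM^p}\prod_{\{i,j\}\in\pi}c(h_{ij}). \tag{10}$$
Here $\mathbf h$ assigns an element $h_{ij}=h_{ji}^{-1}$ to each pair, and $S_\pi(\mathbf h)$ counts the cycles satisfying
$$z_j=z_ih_{ij}\qquad\text{for all }\{i,j\}\in\pi. \tag{11}$$
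Only finitely many $\mathbf h$ contribute. By Wick's formula, (10) also holds for Gaussian white noise, with $c=1$ and no error term.

The variance of $N^{-1}\operatorname{Tr}C^p$ involves two cycles, and partitions with a block meeting both. A partition with fewer than $2p$ blocks has $O(N^{2p+1})$ terms. For a pairing, walk the first cycle so that an edge paired with the second cycle comes last. Both its endpoints are then known, so it opens a block at no cost, and the count is again $O(N^{2p+1})$. The variance is therefore $O(1/N)$.

The walk also gives $S_\pi(\mathbf h)\le N\max(N,M)^p$. Subsequential limits of the $p$-th moment are thus at most $(2p-1)!!\,K^p$ for a constant $K$, and satisfy Carleman's condition. To prove (5) or (7) it now suffices to compare expected moments.

Suppose first that $G$ is abelian, and write it additively. Every cycle satisfies $\sum_i(-1)^iz_i=0$. If $\pi$ has pairs whose two edges have equal parity, this identity and (11) fix twice a signed sum of their labels. When the walk opens the last such pair, its label is determined up to an element of order at most two. There are finitely many such elements, so $S_\pi(\mathbf h)=O(N^p)$.

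Otherwise every pair has $i$ odd and $j$ even, and (11) requires $\sum h_{ij}=0$. When this holds, (11) has a solution with vertices in $G$: start at $k_1=0$ and follow the labels $z_i=0$, $z_j=h_{ij}$. Adding this fixed solution is a bijection from the solutions for $\mathbf h=0$ to those for $\mathbf h$. By (1), a cycle that the bijection or its inverse moves out of $A^p\times B^p$ has a vertex in a fixed set of size $o(N)$. Walking from that vertex shows that there are $o(N^{p+1})$ such cycles. Hence $S_\pi(\mathbf h)=S_\pi(0)+o(N^{p+1})$.

The sum of $\prod c(h_{ij})$ over all $\mathbf h$ with $\sum h_{ij}=0$ is $\tau(c^p)$. In both cases, therefore,
$$w_\pi(c)=\tau(c^p)\,w_\pi(1)+o(1).$$
This is (5) at the level of moments, and it proves Theorem 1(a).

For general $G$ we need to know how $A$ meets the left cosets of a subgroup $H$. We claim that
$$\frac{|A\cap gH|}N\to\frac1{[G:H]}\ \text{ if }[G:H]<\infty,\qquad \epsilon_N:=\sup_{g,\ [G:H]=\infty}\frac{|A\cap gH|}N\to0 . \tag{12}$$
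If $H$ has finite index and right cosets $Ht_i$, the sets $gHt_i$ partition $G$. By (1), each meets $A$ in $|A\cap gH|+o(N)$ points. If $H$ has infinite index, its coset graph is infinite and connected. The word ball $D_n$ of radius $n$ then contains elements $t_1,\dots,t_n$ of distinct right cosets. The sets $(A\cap gH)t_i$ are disjoint and lie in $AD_n$. Thus $\epsilon_N\le|AD_n|/(nN)\to1/n$ for every $n$, which proves (12).

We now sum the non-crossing pairings, using the recursion familiar from operator-valued free probability [12]. Define
$$\eta(D)=\frac1M\langle XDX^T\rangle,\qquad \eta'(D)=\frac1M\langle X^TDX\rangle .$$
These maps are completely positive and adjoint to each other, and they send the identity to matrices with bounded absolute row sums. They are therefore uniformly bounded for the operator norm, for the trace norm, and by interpolation for the Hilbert–Schmidt norm. Write $D\approx D'$ if both matrices have bounded operator norm and $\|D-D'\|_{\rm HS}^2=o(N)$. This relation is preserved by products and by $\eta$ and $\eta'$.

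Let $T_A(a)$ and $T_B(a)$ be the restrictions of $T(a)$ to $A$ and $B$. For finitely supported $a,a'$, condition (1) gives $T_A(a)T_A(a')\approx T_A(aa')$, and likewise for $B$. In particular $\langle C\rangle=T_A(c)$ has limiting spectrum $\nu$, as stated after (3). This extends to all fields by (9), since $N^{-1}\operatorname{Tr}|T_A(c-c^{(j)})|\le\tau|c-c^{(j)}|$.

If $a$ and $b$ are real, symmetric and finitely supported, and $b$ is central, then
$$\eta(T_A(a))\approx\alpha\,T_B\big((ca)^\natural\big),\qquad \eta'(T_B(b))\approx T_A(bc). \tag{13}$$
To see the first relation, note that $\eta(T_A(a))=T_B(\phi)$, where
$$\phi(g)=\frac1M\sum_ha(h)\sum_{k\in A,\ kh\in A}c(k^{-1}gkh).$$
Dropping the condition $kh\in A$ changes $\phi$ by $o(1)$ in $\ell^1$, and turns it into
$$\frac NM\sum_y(ca)(y)\,\gamma_y,\qquad\text{where}\quad\gamma_y=\frac1N\sum_{k\in A}\delta_{kyk^{-1}} .$$
The values of the probability vector $\gamma_y$ are the fractions of $A$ in the left cosets of the centralizer of $y$. By (12), $\gamma_y\to\delta_y^\natural$ in $\ell^2$. The relation follows, because $\|T_B(f)\|_{\rm HS}^2\le M\|f\|_2^2$ for every $f$.

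For the second relation, write
$$\eta'(T_B(b))_{k\ell}=\sum_gb(g)\,\frac{|B\cap Bg^{-1}|}M\,c(k^{-1}g\ell).$$
The fraction tends to one, and each matrix $(c(k^{-1}g\ell))_{k\ell}$ has bounded absolute row and column sums. Since $b$ is a symmetric class function, $\sum_gb(g)c(k^{-1}g\ell)=(bc)(k^{-1}\ell)$. This proves (13).

Let $P_p$ and $Q_p$ be the contributions of non-crossing pairings to $\langle(X^TX/M)^p\rangle$ and $\langle(XX^T/M)^p\rangle$. Splitting at the partner of the first factor gives
$$P_p=\sum_{i+j=p-1}\eta'(Q_i)P_j,\qquad Q_p=\sum_{i+j=p-1}\eta(P_i)Q_j .$$
By (13) and induction, $P_p\approx T_A(a_p)$ and $Q_p\approx T_B(b_p)$, where $a_0=b_0=1$ and
$$a_p=\sum_{i+j=p-1}c\,b_ia_j,\qquad b_p=\alpha\sum_{i+j=p-1}(ca_i)^\natural\,b_j. \tag{14}$$
Indeed, each $b_p$ is real, symmetric, central and finitely supported, and each $a_p$ is a polynomial in $c$ with coefficients of that kind. The series $a=\sum a_pt^p$ and $b=\sum b_pt^p$ obey $a=(1-tcb)^{-1}$ and $b^{-1}=1-\alpha t(ca)^\natural$. At a point $\theta$, these say that $a^\natural(\theta)$ and $b(\theta)$ solve (4) for $\nu_\theta$. Consequently the non-crossing part of (10) tends to $\tau(a_p)$, which is the $p$-th moment of the right side of (7).

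Formula (7) therefore holds whenever the crossing pairings are negligible. If $\kappa\to0$, this follows from a count similar to those in [13]. Let the pair $\{i,j\}$ be crossed by another pair. The four endpoints of edges $i$ and $j$ can be chosen in at most $\sum_zr(z)r(zh_{ij})\le\kappa M^2N$ ways. Removing these two edges leaves two paths, and some edge of the first is paired with an edge of the second. Approach that edge from both ends of the first path, so that it opens its pair at no cost. The other $p-2$ pairs cost $O(N)$ each. Thus $S_\pi(\mathbf h)=O(\kappa N^{p+1})$.

Now let $G$ have no abelian subgroup of finite index, and let $\kappa$ be arbitrary. The elements with finite conjugacy class form a normal subgroup $\Delta$, and $\Delta$ has infinite index. Otherwise $\Delta$ would be finitely generated, and its elements commuting with all its generators would form an abelian subgroup of finite index.

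We claim that for independent uniform $k,\ell\in A$, the probability of each of the equations
$$k\,(U\ell^{\pm1}V)\,k^{-1}=W\ell^{\mp1}Z,\qquad kUk=V \tag{15}$$
tends to zero, uniformly in $U,V,W,Z\in G$. This is a version with coefficients of known results on commuting probabilities [14].

In the first equation, $U\ell^{\pm1}V$ lies in $\Delta$ with probability at most $\epsilon_N$. If it does not, its centralizer has infinite index, and $k$ is confined to one left coset of that centralizer. The probability is thus at most $2\epsilon_N$.

For the second equation, let $Y\subset A$ be the solution set, and take $t_1,\dots,t_n$ in distinct cosets of $\Delta$. For $i\ne j$, a point of $Yt_i\cap Yt_j$ gives two solutions $k$ and $kt$, where $t=t_it_j^{-1}\notin\Delta$. From $ktUkt=kUk$ we obtain $ktk^{-1}=U^{-1}t^{-1}U$. This confines $k$ to one left coset of the centralizer of $t$, so $|Yt_i\cap Yt_j|\le\epsilon_NN$. Hence
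$$n|Y|-n^2\epsilon_NN\le\Big|\bigcup_iAt_i\Big|=N+o(N).$$
As $n$ is arbitrary, the claim follows.

We next show that every crossing pairing imposes an equation of the form (15). If edge $i$ has endpoints $m(i)$ and $k(i)$, then (11) reads
$$m(i)^{-1}m(j)=k(i)\,h_{ij}\,k(j)^{-1}.$$
Each $m$-variable lies on two edges, so these equations link the $m$-variables into closed chains, say $v$ of them. Multiplying round a chain gives a relation among the $k$-variables alone. When all $v$ relations hold, one $m$-variable in each chain determines the others.

Each letter $k_j$ occurs exactly twice in these relations, once in the chain of $m_{j-1}$ and once in that of $m_j$. The relations are therefore connected through shared letters. While more than one remains, choose a letter shared by two of them, solve one for that letter, and substitute in the other without cancelling. This preserves connectedness. After $v-1$ steps we have a single word $R$ in $p-v+1$ letters, each occurring twice, with the $h_{ij}$ as coefficients. The procedure depends only on $\pi$, and it gives
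$$S_\pi(\mathbf h)\le M^vN^{p-v+1}\,\operatorname{Prob}(R=e), \tag{16}$$
where the letters are independent and uniform in $A$.

Suppose that some letter of $R$ occurs twice with the same exponent, or that the occurrences of two letters interlace. Condition on the other letters. After a cyclic rotation and possibly an inversion, the equation $R=e$ takes one of the forms (15). Then $S_\pi(\mathbf h)=o(N^{p+1})$.

If neither pattern occurs, $R$ cancels completely once all $h_{ij}$ are set to $e$. Apply the same procedure in an arbitrary finite group $\Gamma$, with $A=B=\Gamma$ and all $h_{ij}=e$. There (16) is an equality, so there are $|\Gamma|^{p+1}$ solutions. But a solution is also specified by $k_1$ and one label for each pair, subject to the closing condition
$$z_1^{-1}z_2\,z_3^{-1}z_4\cdots z_{2p-1}^{-1}z_{2p}=e .$$
This word in $p$ labels must then be trivial for all values in all finite groups. Free groups are residually finite, so the word cancels freely. Thus $\pi$ can be removed by repeatedly deleting adjacent pairs, and is non-crossing.

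All crossing pairings are therefore negligible, and (7) holds. An infinite ICC group has no abelian subgroup of finite index, and for it $\nu_\theta=\nu$. Moreover, the proof of (7) used condition (1) on $B$ only for $h\in\Delta$, and $\Delta=\{e\}$ in an ICC group. This proves Theorem 1(b).

For the lower bound (8), let $H$ be an abelian subgroup of index $d$. For white noise all terms of (10) are non-negative, and for $p=3$ the non-crossing ones sum to $1+3\alpha+\alpha^2+o(1)$. We add the single pairing $z_1=z_4$, $z_2=z_5$, $z_3=z_6$.

Split $B$ into its parts $B_s$ in the left cosets $g_sH$, and $A$ into its parts $A_t$ in the right cosets $Hg'_t$. Write $m=g_s\bar m$ and $k=\bar kg'_t$, and use additive notation in $H$. For cycles with vertices in $B_s$ and $A_t$, the three equations become
$$\bar m_1-\bar k_3=\bar m_2-\bar k_1=\bar m_3-\bar k_2 .$$
Let $n_{st}(y)$ count the pairs in $B_s\times A_t$ with $\bar m-\bar k=y$, and let $r_{st}(z)$ count those with $mk=z$. Commutativity gives $\sum_yn_{st}(y)^2=\sum_zr_{st}(z)^2$. Also $\sum_{s,t}r_{st}(z)^2\ge r(z)^2/d^2$. By Cauchy–Schwarz, the number of solutions is at least
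$$\sum_{s,t,y}n_{st}(y)^3\ \ge\ \frac1{MN}\Big(\sum_{s,t,y}n_{st}(y)^2\Big)^2\ \ge\ \frac{\kappa^2}{d^4}\,NM^3 .$$
This is (8). The fourth moments are bounded, so (7) fails for white noise unless $\kappa\to0$. Theorem 2 is proved.

We turn to the counterexamples of Theorem 1(c). Any real positive $c\in\mathcal N$ is the auto-covariance of the Gaussian field $x_g=\sum_hc^{1/2}(h)\xi_{gh}$, with standard normal $\xi_g$. Wick's formula gives $\langle N^{-1}\operatorname{Tr}C^2\rangle=(q_1+q_2+q_3)(c,c)$. The bilinear forms $q_i(a,b)$ are $(NM^2)^{-1}$ times the sums, over $k,\ell\in A$ and $m,m'\in B$, of
$$a(k^{-1}\ell)\,b(k^{-1}\ell),\qquad a(k^{-1}gk)\,b(\ell^{-1}g\ell),\qquad a(k^{-1}g\ell)\,b(\ell^{-1}gk),$$
respectively, with $g=m^{-1}m'$. By Cauchy–Schwarz, each form is bounded by $\max(1,N/M)\|a\|_2\|b\|_2$.

Take first $a=\delta_y$ and $b=\delta_{y'}$. By (1), $q_1(a,b)$ tends to the $\ell^2$ inner product $(a,b)$. Next,
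$$q_2(a,b)=\frac NM\sum_g\gamma_y(g)\gamma_{y'}(g)\frac{|B\cap Bg^{-1}|}M\ \to\ \alpha\,(a^\natural,b^\natural).$$
The form $q_3$ need not tend to zero. However, the substitution $\ell=\ell'y$ shows that $q_3(a,b)=q_3(1,ab)+o(1)$, since it changes the range of $\ell$ by $o(N)$ points, each carrying at most $M^2$ terms.

These three statements extend to all real $a,b\in\mathcal N$ by linearity and $\ell^2$-approximation, first of $a$ and then of $b$. With the linear functional $\omega_N=q_3(1,\cdot\,)$ we obtain
$$\Big\langle\frac1N\operatorname{Tr}C^2\Big\rangle=\tau(c^2)+\alpha\|c^\natural\|_2^2+\omega_N(c^2)+o(1). \tag{17}$$
For a real projection $\Pi\in\mathcal N$, the values of (17) at $c=\Pi$ and $c=1-\Pi$ add up to
$$1+\alpha+\omega_N(1)-2\alpha\|\Pi-\Pi^\natural\|_2^2+o(1). \tag{18}$$

Suppose that $\Pi$ and $\Pi'$ are real projections of equal trace, and that only $\Pi$ is central. The two auto-covariances in each of the pairs $(\Pi,\Pi')$ and $(1-\Pi,1-\Pi')$ have the same true spectrum. By (18), for at least one pair the difference of the expected second moments does not tend to zero. The third moments are bounded. Indeed, independent Gaussian fields with complementary projections as auto-covariances add up to white noise, so Jensen's inequality bounds $\langle\operatorname{Tr}C^3\rangle$ by its white-noise value. For that pair, then, $\operatorname{dist}(\langle\rho_N\rangle,\langle\rho_N'\rangle)$ does not tend to zero.

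It remains to find $\Pi$ and $\Pi'$ when $G$ is neither ICC nor abelian. There is a finite conjugacy class $J\ne\{e\}$. The indicator of $J\cup J^{-1}$ is real, symmetric, central and not a scalar. Let $\Pi$ be one of its spectral projections with $0<\tau(\Pi)<1$.

There is also a non-central element of the form $s=\delta_g+\delta_{g^{-1}}$. Otherwise every conjugate of every $g$ would be $g^{\pm1}$, and all subgroups would be normal. By the Dedekind–Baer theorem [15], a non-abelian group with this property is the product of the quaternion group and an abelian torsion group. Being finitely generated, $G$ would be finite.

Extend $s$ to a maximal commuting family $\mathcal A$ of real symmetric elements of $\mathcal N$. With the trace $\tau$, this is the real $L^\infty$ algebra of a probability space. We check that it has no atom $E$. If it had, maximality would make every real symmetric element of $E\mathcal NE$ a multiple of $E$. Applied to $y^*y$ and $yy^*$, this shows that the real elements $y$ of $E\mathcal NE$ form a division algebra, which is finite-dimensional by the Gelfand–Mazur theorem. Then $\mathcal N$ would have a minimal projection and, having a finite faithful trace, a finite-dimensional direct summand. That summand is a non-zero translation-invariant subspace of $\ell^2(G)$. The orthogonal projection onto it would have constant diagonal and finite positive trace, which is impossible for infinite $G$.

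In a probability space without atoms, the indicators of sets of measure $\tau(\Pi)$ span a dense subspace of $L^2$. (A function orthogonal to all of them is constant, by exchanging small sets, and hence zero.) Since $s$ is not central, one of these indicators is not central, and we take it as $\Pi'$. This proves Theorem 1(c).

Relation (5) is a transfer law, so it fails in case (c). In case (b) it would give a local field the second moment $(1+\alpha)\tau(c^2)$, whereas (4) gives $\tau(c^2)+\alpha\tau(c)^2$. These differ whenever the field is correlated. This completes the proof of Theorem 1.

The discrete Heisenberg group illustrates both theorems. It consists of the upper unitriangular $3\times3$ integer matrices, and is generated by two elements $u,u'$ with central commutator $\zeta$. Let $A=B$ be the set of matrices with superdiagonal entries at most $n$ and corner entry at most $n^2$ in absolute value. Then (1) holds, $\alpha=1$, and $|BA|\le12N$, so $\kappa\ge1/12$. Despite this overlap, white noise has exactly the Marčenko–Pastur limit $\Phi_1(\delta_1)$, which (8) forbids on any abelian group.

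For centred noise of unit variance, consider the two moving averages
$$x_g=\xi_g+\xi_{g\zeta},\qquad x'_g=\xi_g+\xi_{gu}.$$
Both have as true spectrum $\nu$ the law of $2+2\cos q$, with $q$ uniform. For the first, $c$ is central and the $\nu_\theta$ are point masses, so (7) gives the scaling form $\nu\circledast\Phi_1(\delta_1)$. For the second, all non-trivial powers of $u$ have infinite conjugacy classes, so $\nu_\theta=\nu$ and (7) gives $\Phi_1(\nu)$. The second moments are $12$ and $10$. The same sampling scheme thus produces either transfer law, according to the direction in which the data are correlated.

Within the class studied here, the scaling relation needs neither linearity nor summable correlations, but it does need commutativity, and no third transfer law exists. We have not obtained a closed form for the white-noise spectrum of a consecutively sampled time series. For that problem (6) and (8) give an obstruction: for the estimator (2), no choice of lags and sampling times yields the Marčenko–Pastur law unless the number of observations is much larger than $N$.
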